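# The boundary output of stochastic port-Hamiltonian systems with rough density: a Hölder 1/3 threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order stochastic port-Hamiltonian systems with dissipative boundary conditions, zero input and zero initial state are considered. For additive noise with values in $H^1$, the boundary output is shown to be mean-square integrable for all systems whose Hamiltonian density has a given concave modulus of continuity $\omega$ if and only if $\int_0^1\omega(r)^3r^{-2}dr<\infty$. For $\alpha$-Hölder densities this means $\alpha>1/3$, and in that range Lipschitz multiplicative noise is also allowed. When the integral diverges, a single vibrating string is constructed on which every nonzero $H^1$ force noise fails: almost surely, the free end has no velocity at almost every time after the disturbance reaches it. For $0<\alpha<1$, the critical Hölder exponent of the integrated output is $(1+3\alpha)/2$, the noise being assumed to vanish at the endpoints if $\alpha>1/2$.

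## Introduction

Port-Hamiltonian systems on an interval [10] describe strings, beams and transmission lines whose sensors read boundary values of the state. A state of finite energy is only square integrable, so it has no boundary values. The well-posedness theorem of [18] shows that the output is nevertheless a function of time. It requires a continuously differentiable diagonalization of $P_1\mathcal H$, where $\mathcal H$ is the Hamiltonian density.

Lamoline and Winkin [14] added a Hilbert space-valued noise to these systems. Their well-posedness result [14, Theorem 3.5] keeps the smoothness requirement and also assumes that the noise takes values in the domain of the generator. This second assumption ties the disturbance to the material. For a string of mass density $\rho$ under a force $f(\zeta)\dot\beta(t)$, it requires $f/\rho\in H^1$, which excludes even a spatially uniform force when $\rho$ is rough. Yet a disturbance such as wind has no reason to follow the microstructure of the string. This leads to the question studied here: *how rough can the material be before a spatially smooth noise ceases to produce a well-defined output?*

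The available theory does not settle this question. Stochastic well-posed systems in the sense of [16] have an admissible observation operator by assumption. The recent well-posedness criteria of [6] concern $C^1$ densities, and the boundary traces used in [7] for rough wave equations require coefficients that are Lipschitz near the observed boundary. Measurable densities are treated in [12], but for stability.

The closest results are deterministic. Castro and Zuazua [1] used oscillating Hölder coefficients to trap waves and destroy observability; see also [8]. Koch, Smith and Tataru [11] found the sharp sup-norm bound for spectral clusters of scalar operators with $C^\alpha$ coefficients. Its one-dimensional form $\lambda^{(1-\alpha)/2}$ is the amplification factor that reappears in Proposition 2.2. In these works the extremal waves are adapted to the coefficients. Here the forcing is smooth and prescribed, so the medium itself has to generate them.

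The first main contribution is the exact condition

$$\int_0^1\frac{\omega(r)^3}{r^2}\,dr<\infty \tag{D}$$

on the modulus of continuity of $\mathcal H$. Under (D), every dissipative system started from rest, with zero input and $H^1$ noise, has a mean-square integrable output, and no diagonalization is needed. Without (D), this fails already for the string of [14] with suitable coefficients. The second contribution concerns Hölder densities. It consists of the sharp path regularity of the output and, for $\alpha>1/3$, an extension to Lipschitz multiplicative noise. Multiplicative noise is proposed as further work in [14], and its Dirac structure is studied in [13].

The cube has a simple origin. At frequency $\lambda$, the medium can turn a smooth force into waves of amplitude $\omega(1/\lambda)$. It can also multiply the squared signal at the boundary by $\lambda\omega(1/\lambda)$. The resulting count $\lambda\omega(1/\lambda)^3$ is the one behind Onsager's exponent for the Euler equations [3]. The main work is to realize both effects on infinitely many overlapping scales.

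Section 1 defines the systems and their output. Section 2 contains frequency estimates, which Section 3 applies to well-posedness. Section 4 proves sharpness on a vibrating string. Standard tools are recalled in Appendix A, and one technical proof is deferred to Appendix B.

## 1. Stochastic port-Hamiltonian systems with rough density

Let $\mathcal X=L^2((0,L);\mathbb K^n)$, with its usual norm $\|\cdot\|$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Real spaces are complexified when resolvents are used. Set

$$Ax=P_1(\mathcal Hx)'+P_0\mathcal Hx,\qquad D(A)=\Big\{x\in\mathcal X:\ \mathcal Hx\in H^1,\ W_B\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}=0\Big\},$$

where

$$f_\partial=\tfrac1{\sqrt2}P_1\big((\mathcal Hx)(L)-(\mathcal Hx)(0)\big),\qquad e_\partial=\tfrac1{\sqrt2}\big((\mathcal Hx)(L)+(\mathcal Hx)(0)\big).$$

The observation operator is $\mathcal Cx=W_C\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}$, for an arbitrary $W_C\in\mathbb K^{p\times2n}$. The boundary input is zero throughout, and the following assumption is always in force.

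**Assumption 1.1.** The matrix $P_1$ is self-adjoint and invertible, and $P_0$ is skew-adjoint. The density $\mathcal H$ is self-adjoint, bounded and uniformly positive definite. The matrix $W_B\in\mathbb K^{n\times2n}$ has full rank and $W_B\Sigma W_B^*\ge0$, where $\Sigma=\begin{bmatrix}0&I\\ I&0\end{bmatrix}$.

Then $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ which is contractive for the energy norm [10, Theorem 7.2.4], hence bounded for $\|\cdot\|$. We write $R(s)=(s-A)^{-1}$ and $\|x\|_A=\|x\|+\|Ax\|$. This norm is equivalent to $\|\mathcal Hx\|_{H^1}$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. We write $\mathcal H\in C^\omega$ if $|\mathcal H(\zeta)-\mathcal H(\zeta')|\le C\omega(|\zeta-\zeta'|)$ for some $C$. The choice $\omega(r)=r^\alpha$ gives the Hölder class $C^\alpha$.

**Definition 1.2.** A stochastic port-Hamiltonian system (SPHS) is the equation

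$$d\varepsilon(t)=A\varepsilon(t)\,dt+\sum_jh_j(t)\,d\beta_j(t),\qquad\varepsilon(0)=\varepsilon_0, \tag{1.1}$$

understood in the mild sense. Here the $\beta_j$ are independent standard real Brownian motions, $\varepsilon_0\in L^2(\Omega,\mathcal F_0;\mathcal X)$, and the $h_j$ are progressively measurable with $\mathbb E\int_0^\tau\sum_j\|h_j\|^2dt<\infty$ for every $\tau$.

The noise is an *additive $H^1$ noise* if the $h_j$ are deterministic, independent of time, and $\sum_j\|h_j\|_{H^1}^2<\infty$.

The noise $H\,dw$ of [14] corresponds to $h_j=HQ^{1/2}v_j$, where $(v_j)$ is an orthonormal eigenbasis of the covariance $Q$.

Since $\varepsilon(t)$ need not lie in $D(A)$, we integrate in time before observing. For $x\in\mathcal X$ put

$$K_x(t)=\mathcal C\int_0^tT(\sigma)x\,d\sigma\quad(t\ge0),\qquad K_x(t)=0\quad(t<0).$$

This function is continuous, with $|K_x(t)|\le C(1+|t|)\|x\|$. Its distributional derivative satisfies

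$$\widehat{e^{-t}K_x'}(\lambda)=(1+i\lambda)\,\widehat{e^{-t}K_x}(\lambda)=\mathcal CR(1+i\lambda)x. \tag{1.2}$$

**Lemma 1.3.** *The integrated output $Y(t)=\mathcal C\int_0^t\varepsilon(\sigma)d\sigma$ is well defined, has continuous paths, and satisfies*

$$Y(t)=K_{\varepsilon_0}(t)+\sum_j\int_0^tK_{h_j(\sigma)}(t-\sigma)\,d\beta_j(\sigma). \tag{1.3}$$

*Proof.* The operators $\int_0^tT(\sigma)d\sigma$ map $\mathcal X$ into $D(A)$, with norms locally bounded in $t$. The stochastic Fubini theorem therefore gives (1.3) and

$$A\int_0^t\varepsilon\,d\sigma=\varepsilon(t)-\varepsilon_0-\sum_j\int_0^th_j\,d\beta_j.$$

The right-hand side has continuous paths by (A1). ∎

**Definition 1.4.** The SPHS has a *mean-square integrable output* if $Y\in L^2(\Omega;H^1(0,\tau))$ for every $\tau>0$. The output is then $y=Y'$.

If $\varepsilon$ is locally integrable with values in $D(A)$, then $Y'=\mathcal C\varepsilon$, so this agrees with the usual output.

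## 2. Frequency estimates for the observation operator

In this section $\mathcal H\in C^\omega$ for an arbitrary modulus $\omega$. The first lemma combines the sideways energy method [10, Section 9.1] with the regularized energies of Colombini, De Giorgi and Spagnolo [2]. The same combination is used for observability in [8].

**Lemma 2.1.** *For $x\in D(A)$ and $0<\delta\le1$,*

$$\int_0^\infty e^{-2t}|\mathcal CT(t)x|^2dt\le C\,\frac{\omega(\delta)}{\delta}\big(\|x\|^2+\delta\|x\|\|x\|_A\big).$$

*Proof.* Let $G=\mathcal H^{-1}$ and $v(\cdot,t)=e^{-t}\mathcal HT(t)x$. Then $v\in H^1((0,L)\times(0,\infty))$, with $\|v\|_{L^2}\le C\|x\|$ and $\|v_t\|_{L^2}\le C\|x\|_A$. It satisfies

$$v_\zeta=P_1^{-1}Gv_t+P_1^{-1}(G-P_0)v.$$

Extend $G$ by its endpoint values and convolve it with a nonnegative mollifier at scale $\delta$. The result $G_\delta$ is self-adjoint, bounded and positive definite, uniformly in $\delta$. Moreover $|G_\delta-G|\le C\omega(\delta)$ and $|G_\delta'|\le C\omega(\delta)/\delta$.

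The function $\Theta(\zeta)=\int_0^\infty v^*G_\delta v\,dt$ is absolutely continuous. Since $GP_1^{-1}G$ is self-adjoint, $2\operatorname{Re}(v^*GP_1^{-1}Gv_t)$ is a time derivative. As $Gv(\cdot,0)=x$, we obtain

$$\Theta'=-x^*P_1^{-1}x+\int_0^\infty\Big(v^*G_\delta'v+2\operatorname{Re}v^*G_\delta P_1^{-1}(G-P_0)v+2\operatorname{Re}v^*(G_\delta-G)P_1^{-1}Gv_t\Big)dt.$$

By concavity $\omega(\delta)/\delta\ge\omega(1)>0$. Hence $\int_0^L(\Theta+|\Theta'|)d\zeta$ is bounded by the right-hand side of the claim. So are $\Theta(0)$ and $\Theta(L)$, which control the left-hand side. ∎

For $f\in\mathcal X$, extended by zero to $\mathbb R$, and $0<r\le1$, set

$$\Delta(f,r)=r\|f\|+\sup_{|\eta|\le r}\|f(\cdot+\eta)-f\|_{L^2(\mathbb R)}.$$

Splitting the increment of a product gives

$$\Delta(\mathcal Hx,r)\le C\big(\Delta(x,r)+\omega(r)\|x\|\big). \tag{2.1}$$

**Proposition 2.2.** *For $x\in\mathcal X$ and $N\ge1$,*

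$$\int_{|\lambda|\le N}|\mathcal CR(1+i\lambda)x|^2d\lambda\le CN\omega(1/N)\,\|x\|^2, \tag{2.2}$$

$$\int_{N/4\le|\lambda|\le N}|\mathcal CR(1+i\lambda)x|^2d\lambda\le CN\omega(1/N)\big(\Delta(x,1/N)^2+\omega(1/N)^2\|x\|^2\big). \tag{2.3}$$

*Proof.* The vector $x_N=NR(N)x$ satisfies $\|x_N\|\le C\|x\|$ and $\|x_N\|_A\le CN\|x\|$. The resolvent identity gives

$$\mathcal CR(s)x=N^{-1}\mathcal Cx_N+(1-s/N)\,\mathcal CR(s)x_N.$$

For the first term, the trace inequality yields $|\mathcal Cx_N|^2\le C\|x_N\|\|x_N\|_A\le CN\|x\|^2$. For the second, use Plancherel's theorem and Lemma 2.1 with $\delta=1/N$. This proves (2.2).

Now put $r=1/N$, $f=\mathcal Hx$ and $f_0=f\mathbf 1_{[r,L-r]}$, with $f_0=0$ if $2r>L$. Since $f$ vanishes outside $(0,L)$, we have $\|f-f_0\|\le2\Delta(f,r)$. The average

$$f_1=\frac1r\int_0^rf_0(\cdot+\eta)\,d\eta$$

belongs to $H_0^1(0,L)$, with derivative $(f_0(\cdot+r)-f_0)/r$. Thus $x_1=\mathcal H^{-1}f_1$ satisfies

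$$x_1\in D(A),\qquad\mathcal Cx_1=0,\qquad\|x-x_1\|+r\|Ax_1\|\le C\Delta(f,r).$$

It follows that $\mathcal CR(s)x=\mathcal CR(s)(x-x_1)+s^{-1}\mathcal CR(s)Ax_1$. Applying (2.2) to both terms and then (2.1) gives (2.3). ∎

## 3. Well-posedness

For $x\in\mathcal X$ define the possibly infinite quantity

$$\|x\|_\omega^2=\|x\|^2+\sum_{N=1,2,4,\dots}N\omega(1/N)\,\Delta(x,1/N)^2.$$

Unlike the graph norm, it does not involve $\mathcal H$ itself or the boundary conditions.

**Theorem 3.1.** *Let $\mathcal H\in C^\omega$, where $\omega$ satisfies (D). For every $\tau>0$ there is a constant $m_\tau$ such that*

$$\mathbb E\|\varepsilon(\tau)\|^2+\mathbb E\int_0^\tau|Y'(t)|^2dt\le m_\tau\Big(\mathbb E\|\varepsilon_0\|_\omega^2+\mathbb E\int_0^\tau\sum_j\|h_j(t)\|_\omega^2dt\Big), \tag{3.1}$$

*and $Y\in H^1(0,\tau)$ almost surely, whenever the right-hand side is finite. Moreover $\|x\|_\omega\le C\|x\|_{H^1}$. In particular, if $\varepsilon_0=0$, every additive $H^1$ noise gives a mean-square integrable output.*

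*Proof.* Condition (D) is equivalent to $\sum_NN\omega(1/N)^3<\infty$, the sum running over dyadic $N$. Summing (2.3), and using (2.2) with $N=1$ together with (1.2), we get

$$\|e^{-t}K_x'\|_{L^2(\mathbb R)}\le C\|x\|_\omega.$$

Hence

$$\int_{-\infty}^{\tau-\delta}|K_x(t+\delta)-K_x(t)|^2dt\le C_\tau\delta^2\|x\|_\omega^2.$$

By (1.3) and Itô's isometry, $\delta^{-2}\,\mathbb E\int_0^{\tau-\delta}|Y(t+\delta)-Y(t)|^2dt$ is bounded by the right-hand side of (3.1), uniformly in $\delta$. Fatou's lemma and the characterization of $H^1$ by difference quotients give the assertions on $Y$. The bound on $\varepsilon(\tau)$ follows from Itô's isometry.

Finally, (D) implies $\omega(1/N)\le CN^{-1/3}$, while $\Delta(x,1/N)^2\le CN^{-1}\|x\|_{H^1}^2$ by (A2). Thus $\|x\|_\omega\le C\|x\|_{H^1}$. ∎

**Remark 3.2.** Inequality (3.1) measures the data in a norm stronger than the energy norm. If $\mathcal H$ is Lipschitz, letting $N\to\infty$ in (2.2) gives the admissibility of $\mathcal C$. The same proof then gives (3.1) with $\|\cdot\|$ in place of $\|\cdot\|_\omega$.

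### 3.1 Additive noise

For $1<\gamma<2$, the class $C^\gamma$ consists of the functions whose derivative is $(\gamma-1)$-Hölder.

**Theorem 3.3.** *Let $\mathcal H\in C^\alpha$ with $0<\alpha<1$, let $\varepsilon_0=0$, and consider an additive $H^1$ noise. If $\alpha>1/2$, assume also that every $h_j$ lies in $H_0^1$. Then almost surely $Y\in C^\gamma([0,\tau])$ for all $\tau>0$ and all $\gamma<(1+3\alpha)/2$. In particular, $y$ has continuous paths if $\alpha>1/3$.*

*Proof.* By (A2), $\Delta(h_j,r)\le Cr^\alpha\|h_j\|_{H^1}$. So the right-hand side of (2.3) is at most $CN^{1-3\alpha}\|h_j\|_{H^1}^2$, and (1.2) gives

$$\sum_j\|e^{-t}K_{h_j}\|_{H^\gamma(\mathbb R)}^2<\infty\qquad\text{for }\gamma<(1+3\alpha)/2.$$

If $0<\gamma<1$, Itô's isometry yields $\mathbb E|Y(t)-Y(t')|^2\le C|t-t'|^{2\gamma}$ on $[0,\tau]$.

If $\gamma>1$, the stochastic Fubini theorem shows that $Y$ is the primitive of $y(t)=\sum_j\int_0^tK_{h_j}'(t-\sigma)d\beta_j(\sigma)$. In this case $\mathbb E|y(t)-y(t')|^2\le C|t-t'|^{2\gamma-2}$.

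The processes are Gaussian, so Kolmogorov's continuity theorem concludes the proof. ∎

### 3.2 Multiplicative noise

Let $h_j(t)(\zeta)=\Gamma_j(\zeta,\varepsilon(\zeta,t))$, where the maps $\Gamma_j:[0,L]\times\mathbb K^n\to\mathbb K^n$ satisfy

$$|\Gamma_j(\zeta,0)|\le l_j,\qquad|\Gamma_j(\zeta,v)-\Gamma_j(\zeta',v')|\le l_j\big(|v-v'|+(1+|v|)|\zeta-\zeta'|\big),\qquad\sum_jl_j^2<\infty. \tag{3.2}$$

**Theorem 3.4.** *Let $\mathcal H\in C^\alpha$ with $1/3<\alpha\le1$, assume (3.2), and let $\varepsilon_0\in L^2(\Omega,\mathcal F_0;H^{1/3})$. The unique mild solution has a mean-square integrable output, and*

$$\sup_{t\le\tau}\mathbb E\|\varepsilon(t)\|_{H^{1/3}}^2+\mathbb E\int_0^\tau|y|^2dt\le m_\tau\big(1+\mathbb E\|\varepsilon_0\|_{H^{1/3}}^2\big).$$

*Proof.* The squared seminorm of $H^{1/3}$ is $\iint|x(\zeta)-x(\zeta')|^2|\zeta-\zeta'|^{-5/3}d\zeta\,d\zeta'$. Since $2\alpha-5/3>-1$, multiplication by $\mathcal H^{\pm1}$ is bounded on $H^{1/3}$. The same formula and (3.2) give

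$$\sum_j\|\Gamma_j(\cdot,x)\|_{H^{1/3}}^2\le C\big(1+\|x\|_{H^{1/3}}^2\big). \tag{3.3}$$

From $H_0^1\subset\mathcal HD(A)\subset H^1$ and (A2) we deduce $[\mathcal X,D(A)]_{1/3}=\mathcal H^{-1}H^{1/3}=H^{1/3}$. Thus $T(t)$ restricts to a bounded $C_0$-semigroup on $H^{1/3}$.

By (3.3), the Picard iterates $\varepsilon^{(m)}$, started from $0$, satisfy

$$\mathbb E\|\varepsilon^{(m+1)}(t)\|_{H^{1/3}}^2\le C\,\mathbb E\|\varepsilon_0\|_{H^{1/3}}^2+C\int_0^t\big(1+\mathbb E\|\varepsilon^{(m)}(\sigma)\|_{H^{1/3}}^2\big)d\sigma.$$

They are therefore bounded in $L^2(\Omega;H^{1/3})$, uniformly in $m$ and $t\le\tau$. By (A1) and Fatou's lemma the bound passes to $\varepsilon$.

For $\omega(r)=r^\alpha$, (A2) gives

$$\|x\|_\omega^2\le C\|x\|_{H^{1/3}}^2\sum_NN^{1/3-\alpha}\le C\|x\|_{H^{1/3}}^2.$$

The output estimate now follows from (3.3) and Theorem 3.1. ∎

## 4. Sharpness on the example of a stochastic vibrating string

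Consider the string of [14, Section 4], initially at rest, with a free left end and a damped right end:

$$\rho z_{tt}=(\mathsf Tz_\zeta)_\zeta+\sum_jf_j(\zeta)\dot\beta_j(t),\qquad(\mathsf Tz_\zeta)(0,t)=0,\qquad(\mathsf Tz_\zeta+z_t)(L,t)=0. \tag{4.1}$$

Here $\rho$ is the mass density and $\mathsf T$ is Young's modulus. The velocity at $\zeta=0$ is observed. This is a real SPHS with

$$\varepsilon=\begin{bmatrix}\rho z_t\\ z_\zeta\end{bmatrix},\quad\mathcal H=\begin{bmatrix}1/\rho&0\\0&\mathsf T\end{bmatrix},\quad P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad P_0=0,\quad h_j=\begin{bmatrix}f_j\\0\end{bmatrix}.$$

The integrated output $Y(t)=z(0,t)$ is the position of the free end. For a nonzero noise, the time at which the disturbance reaches that end is

$$t_*=\int_0^{\zeta_*}\sqrt{\rho/\mathsf T}\,d\zeta,\qquad\zeta_*=\inf\bigcup_j\operatorname{supp}f_j.$$

**Theorem 4.1.**

1. *Let $\omega$ be a modulus that violates (D). There exist positive $\rho,\mathsf T\in C^\omega$ such that, for every nonzero additive $H^1$ noise in (4.1), almost surely $Y$ has no finite derivative at almost every $t>t_*$.*
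2. *Let $0<\alpha<1$. There exist positive $\rho,\mathsf T\in C^\alpha$ with the following property. For every nonzero additive $H^1$ noise in (4.1), with all $f_j\in H_0^1$ if $\alpha>1/2$, almost surely $Y\notin C^\gamma(I)$ for every $\gamma>(1+3\alpha)/2$ and every nonempty open interval $I\subset(t_*,\infty)$.*

The construction treats the impedance $\sqrt{\rho\mathsf T}$ and the wave speed $\sqrt{\mathsf T/\rho}$ separately. The impedance forms nested oscillating mirrors at the free end, using the trapping mechanism of [1]. Each mirror is cut to the length at which it leaks at a rate of order one. The speed is chosen afterwards, so that a smooth force excites all the resulting resonances.

**Definition 4.2.** Positive sequences $(a_k)$ and $(\lambda_k)$, with $\kappa_k=a_k\lambda_k$, form a *system of scales* if, for some $\theta>0$,

$$a_1\le\tfrac14,\qquad\kappa_1\ge3,\qquad a_{k+1}\le\tfrac12a_k,\qquad\kappa_{k+1}\ge2\kappa_k,\qquad a_k\le\lambda_k^{-\theta}.$$

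Fix such a system, and note that $\lambda_{k+1}\ge4\lambda_k$. The function $\omega_*(r)=\sum_m\min(a_m,\kappa_mr)$ is a modulus. Splitting this sum at $\lambda_m=1/r$ and summing geometric series shows that $\omega_*(1/\lambda_k)\le3a_k$. It also shows that, for any modulus $\omega$,

$$a_k\le\omega(1/\lambda_k)\ \text{ for all }k\quad\Longrightarrow\quad\omega_*\le4\omega. \tag{4.2}$$

**The impedance.** We work in the travel time $\xi\in[0,1]$. Let $\ell_k$ be the largest multiple of $\pi/(2\lambda_k)$ not exceeding $(\log\kappa_k)/(2\kappa_k)$. Put

$$g(\xi)=-\sum_ma_m\sin(2\lambda_m\xi)\,\mathbf 1_{[0,\ell_m]}(\xi),\qquad J=e^{2g}.$$

Each summand is continuous, so $|g(\xi)-g(\xi')|\le2\omega_*(|\xi-\xi'|)$. Also $J(0)=J(1)=1$.

For $s\in\mathbb C$, let $\Phi(\cdot,s)$ and $\Psi(\cdot,s)$ solve

$$\Phi'=-sJ^{-1}\Psi,\qquad\Psi'=-sJ\Phi,\qquad\Phi(1,s)=\Psi(1,s)=e^{-s}. \tag{4.3}$$

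The next lemma locates the resonances. Its proof is given in Appendix B.

**Lemma 4.3.** *There are real numbers $\mu_k$ with $|\mu_k-\lambda_k|\le\lambda_k/8$ such that the following holds. Fix $w\in1+i\mathbb R$, put $s=i\mu_k+w$, and let $k\to\infty$. Then*

$$\sqrt{\kappa_k}\,\Psi(0,s)\to1+w/2, \tag{4.4}$$

$$\|J^{1/2}\Phi-e^{-s\xi}\|_{L^1}+\|J^{-1/2}\Psi-e^{-s\xi}\|_{L^1}\to0,\qquad\|\Psi\|_{L^2}=O(1). \tag{4.5}$$

**The speed.** The numbers $\mu_k$ depend only on $J$. Define

$$c(\xi)=c_0J(\xi)\Big(1+\sum_ma_m\cos\mu_m\xi\Big),\qquad\zeta(\xi)=\int_0^\xi c,$$

where $c_0>0$ is chosen so that $\zeta(1)=L$. Since $\sum_ma_m\le1/2$, the map $\xi\mapsto\zeta(\xi)$ is a $C^1$ diffeomorphism. The coefficients of the string are defined by

$$\rho(\zeta(\xi))=J(\xi)/c(\xi),\qquad\mathsf T(\zeta(\xi))=J(\xi)c(\xi). \tag{4.6}$$

They are positive and belong to $C^{\omega_*}$. The variable $\xi$ is indeed the travel time from $0$ to $\zeta(\xi)$.

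**Proposition 4.4.** *Consider the string (4.6). Let $h=(f,0)$ with $f\in H^1$, and assume that $f\in H_0^1$ or that $a_k\ge\lambda_k^{-1/2}$ for all $k$. Put $\varphi(\xi)=J(\xi)^{1/2}f(\zeta(\xi))$, extended by zero outside $[0,1]$. Then, in the sense of distributions on $\mathbb R$,*

$$\frac{e^{-i\mu_kt}K_h'(t)}{(a_k^3\lambda_k)^{1/2}}\longrightarrow\psi(t):=c_0\int_{-\infty}^te^{-2(t-\xi)}\varphi(\xi)\,d\xi. \tag{4.7}$$

*Proof. Step 1: the transfer function.* Write $\tilde f=f\circ\zeta$. For $\operatorname{Re}s>0$, the components of $\mathcal HR(s)h=(e_1,e_2)$ satisfy, in the variable $\xi$,

$$e_1'=sJ^{-1}e_2,\qquad e_2'=sJe_1-c\tilde f,\qquad e_2(0)=0,\qquad(e_1+e_2)(1)=0.$$

By (4.3), $(e_2\Phi+e_1\Psi)'=-c\tilde f\Phi$. Integration over $[0,1]$ gives

$$\Psi(0,s)\,\mathcal CR(s)h=\int_0^1c\tilde f\Phi\,d\xi. \tag{4.8}$$

*Step 2: its limit near a resonance.* Let $s=i\mu_k+w$ as in Lemma 4.3, and insert the definition of $c$ in (4.8). In the part containing $1+\sum_{m<k}a_m\cos\mu_m\xi$, substitute $J\Phi=-\Psi'/s$ and integrate by parts. By Lemma 4.3, the boundary terms and the term containing $\tilde f'$ are $O(1/\lambda_k)=o(a_k)$. Thus

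$$\frac1{c_0}\int_0^1c\tilde f\Phi=o(a_k)-\sum_{m<k}\frac{a_m\mu_m}s\int_0^1\varphi J^{-1/2}\Psi\sin\mu_m\xi+\sum_{m\ge k}a_m\int_0^1\varphi J^{1/2}\Phi\cos\mu_m\xi.$$

The absolute values of the coefficients in front of the integrals sum to $O(a_k)$. By (4.5), both $J^{-1/2}\Psi$ and $J^{1/2}\Phi$ may be replaced by $e^{-s\xi}$ at a total cost $o(a_k)$.

The integrals then become combinations of values of the Fourier transform of $\varphi e^{-w\xi}$ at the points $\mu_k\pm\mu_m$. Apart from $\mu_k-\mu_k=0$, these points have absolute value at least $\lambda_k/2$. By the Riemann–Lebesgue lemma,

$$\int_0^1c\tilde f\Phi=\frac{c_0a_k}2\int_0^1\varphi e^{-w\xi}d\xi+o(a_k).$$

Combining this with (4.4) and (4.8), we find for each fixed $\nu\in\mathbb R$ that

$$F_k(\nu):=\frac{\mathcal CR(1+i\mu_k+i\nu)h}{(a_k^3\lambda_k)^{1/2}}\longrightarrow\frac{c_0}{3+i\nu}\int_0^1\varphi e^{-(1+i\nu)\xi}d\xi=\widehat{e^{-t}\psi}(\nu).$$

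*Step 3: return to the time domain.* By (A2) and the assumption, $\Delta(h,1/\lambda_k)\le Ca_k$. Apply (2.3) with the modulus $\omega_*$ and $N=2\mu_k$. It shows that $F_k\mathbf 1_{\{|\nu|\le\mu_k/2\}}$ is bounded in $L^2(\mathbb R)$. This sequence therefore converges weakly to its pointwise limit.

For $|\nu|>\mu_k/2$, the elementary bound $|\mathcal CR(s)h|\le C|s|$ on $\operatorname{Re}s=1$ gives $|F_k(\nu)|\le C|\nu|^2$. This part tends to zero against Schwartz functions.

Hence $F_k\to\widehat{e^{-t}\psi}$ as tempered distributions, and (1.2) gives (4.7). ∎

*Proof of Theorem 4.1. Step 1: choice of scales for part 1.* We claim that there is a system of scales with

$$\lambda_k^{-1/2}\le a_k\le\min\{\lambda_k^{-1/3},\omega(1/\lambda_k)\},\qquad\sum_ka_k^3\lambda_k=\infty. \tag{4.9}$$

Suppose first that $\omega(r)\ge r^{1/3}$ for arbitrarily small $r>0$. Choose such points $r_k\le1$ with $r_{k+1}\le r_k/8$, and take $\lambda_k=1/r_k$ and $a_k=r_k^{1/3}$.

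Otherwise $\omega(r)<r^{1/3}$ on some interval $(0,r_1]$, and we use Oskolkov's discretization [17]. The failure of (D) forces $\omega(r)/r\to\infty$ as $r\to0$. Let $r_{k+1}$ be the largest $r$ for which

$$\omega(r)\le\tfrac12\omega(r_k)\qquad\text{and}\qquad\omega(r)/r\ge2\omega(r_k)/r_k.$$

Put $\lambda_k=1/r_k$ and $a_k=\omega(r_k)$. One of the two inequalities is an equality at $r_{k+1}$. Accordingly, $\int_{r_{k+1}}^{r_k}\omega^3r^{-2}dr$ is at most $8a_{k+1}^3\lambda_{k+1}$ or at most $4a_k^3\lambda_k$. So the series in (4.9) diverges. The indices with $a_k<\lambda_k^{-1/2}$ contribute at most $\sum_k\lambda_k^{-1/2}<\infty$, and we delete them.

In both cases, deleting finitely many further terms ensures $a_1\le1/4$ and $\kappa_1\ge3$. By (4.2), the coefficients (4.6) belong to $C^\omega$.

*Step 2: proof of part 1.* Fix $t>t_*$. For some $j$, the function $\varphi$ associated with $f_j$ does not vanish identically on $(0,t)$. Neither does $\psi$, because $\psi'+2\psi=c_0\varphi$. Choose $\chi\in C_c^\infty(0,t)$ with $\int\chi\psi\ne0$. By (4.7) and (4.9),

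$$\sum_k\big|\widehat{\chi K_{h_j}'}(\mu_k)\big|^2=\infty.$$

If $K_{h_j}$ belonged to $H^1(0,t)$, then $\widehat{\chi K_{h_j}'}$ would belong to $H^1(\mathbb R)$. Its values at the separated points $\mu_k$ would then be square summable. Hence $K_{h_j}\notin H^1(0,t)$.

By (1.3) and Itô's isometry, as $\delta\downarrow0$,

$$\mathbb E\Big|\frac{Y(t+\delta)-Y(t)}\delta\Big|^2\ge\int_0^t\Big|\frac{K_{h_j}(\sigma+\delta)-K_{h_j}(\sigma)}\delta\Big|^2d\sigma\longrightarrow\infty.$$

By (A3), the difference quotients of $Y$ at $t$, along $\delta=1,\frac12,\frac13,\dots$, are almost surely unbounded. Fubini's theorem in $t$ gives part 1.

*Step 3: proof of part 2.* Take $\lambda_k=\Lambda^k$ and $a_k=\lambda_k^{-\alpha}$, with $\Lambda$ large enough for Definition 4.2 to hold. By (4.2), the coefficients belong to $C^\alpha$. The assumptions of Proposition 4.4 are satisfied.

Fix $\gamma>(1+3\alpha)/2$, an interval $I$ and a point $t\in I$. Choose $j$ and $\psi$ as in Step 2. The continuous function $\psi$ is nonzero somewhere in $(0,t)$. Hence a sufficiently narrow nonnegative bump $\chi\in C_c^\infty(I)$ at $t$ satisfies

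$$B:=\int_0^\infty\Big|\int_{\mathbb R}\psi(t')\chi(t'+\sigma)\,dt'\Big|^2d\sigma>0.$$

Let $X_k=\widehat{\chi Y'}(\mu_k)$, the derivative being distributional. This is a centred Gaussian variable. The stochastic Fubini theorem and Itô's isometry give

$$\mathbb E|X_k|^2\ge\int_0^\infty\big|\langle e^{-i\mu_k\cdot}K_{h_j}',\chi(\cdot+\sigma)\rangle\big|^2d\sigma.$$

By (4.7) and Fatou's lemma, $\liminf_k\lambda_k^{3\alpha-1}\mathbb E|X_k|^2\ge B$. So the variance of $\lambda_k^{\gamma-1}X_k$ tends to infinity, and by (A3) this sequence is almost surely unbounded.

On the other hand, $Y\in C^\gamma(I)$ would imply $X_k=O(\lambda_k^{1-\gamma})$. Thus $Y\notin C^\gamma(I)$ almost surely. Taking rational $\gamma$ and intervals with rational endpoints completes the proof. ∎

Theorems 3.1 and 4.1 together answer the question of the introduction.

**Corollary 4.5.** *For a modulus $\omega$, the following are equivalent.*

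1. *Condition (D) holds.*
2. *Every SPHS with $\mathcal H\in C^\omega$, $\varepsilon_0=0$ and an additive $H^1$ noise has a mean-square integrable output.*
3. *Every string (4.1) with positive $\rho,\mathsf T\in C^\omega$, driven by the spatially uniform force $\dot\beta(t)$, has a mean-square integrable output.*

**Remark 4.6.**

1. The exponent $1/3$ itself fails. If $\omega(r)$ is comparable to $r^{1/3}|\log r|^{-b}$ near $0$, then (D) holds exactly when $b>1/3$.
2. The failure is not visible in the energy. The expected energy of the string at time $t$ is at most $\frac t2\sum_j\int_0^Lf_j^2/\rho\,d\zeta$.
3. On the string of Theorem 4.1(1), a force profile $f=\rho\chi$ with $\chi\in C_c^\infty(0,L)$ gives $h\in D(A)$, and hence a mean-square integrable output. Such a profile is as rough as the material, whereas every nonzero smooth profile fails.

## 5. Conclusion and perspectives

For spatially smooth noise, condition (D) is the exact requirement on a modulus of continuity of the Hamiltonian density that guarantees a boundary output. In the Hölder scale the threshold is $1/3$, and above it Lipschitz multiplicative noise can be treated as well. At the threshold and below it, a string may keep a finite expected energy while its observed end has no velocity.

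The counterexample lets both $\rho$ and $\mathsf T$ vary. Whether (D) remains necessary for constant $\mathsf T$ is not decided here. Rough boundary inputs and random densities have not been considered either.

## Appendix A. Tools from stochastic analysis and Sobolev spaces

**(A1)** For a contraction semigroup on a Hilbert space, the stochastic convolution of a progressively measurable, mean-square integrable, Hilbert–Schmidt-valued process has a continuous version [9].

If the noise coefficient is a Lipschitz function of the state with values in the Hilbert–Schmidt operators, the mild solution exists and is unique. The Picard iterates converge to it in $C([0,\tau];L^2(\Omega;\mathcal X))$ [4, Chapter 7]. Itô's isometry and the stochastic Fubini theorem are found in [4, Chapter 4].

**(A2)** On a bounded interval, $[L^2,H_0^1]_{1/3}=[L^2,H^1]_{1/3}=H^{1/3}$, and extension by zero is bounded on $H^{1/3}$ [15, Chapter 1, Section 11]. For $0<r\le1$,

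$$\Delta(x,r)\le Cr^{1/3}\|x\|_{H^{1/3}},\qquad\Delta(x,r)\le Cr^{1/2}\|x\|_{H^1},\qquad\Delta(x,r)\le Cr\|x\|_{H^1}\ \text{ if }x\in H_0^1.$$

The first and third bounds follow from Plancherel's theorem. For the second, estimate the two boundary layers of width $r$ by $\|x\|_{L^\infty}$.

**(A3)** Let $X_k$ be centred real or complex Gaussian variables with $\mathbb E|X_k|^2\to\infty$. Then $\sup_k|X_k|=\infty$ almost surely. Indeed, for each $B>0$,

$$\mathbb P\big(\sup_m|X_m|\le B\big)\le\mathbb P(|X_k|\le B)\le CB\,(\mathbb E|X_k|^2)^{-1/2}\to0.$$

## Appendix B. Details of the proof of Lemma 4.3

Let $k$ be large and put

$$d_k=\frac{\kappa_k}{\log^3\kappa_k},\qquad\mathcal R_k=\{s:\ 0\le\operatorname{Re}s\le1,\ |\operatorname{Im}s-\lambda_k|\le d_k\},\qquad b(\xi)=\kappa_k(\ell_k-\xi)_+.$$

Then $d_k\to\infty$ and $d_k\le\lambda_k/4$. The choice of $\ell_k$ gives

$$\kappa_ke^{-\pi a_k}\le e^{2b(0)}\le\kappa_k,\qquad\int_0^1e^{2b}\le\frac32,\qquad\int_0^{\ell_k}e^b\le\kappa_k^{-1/2}. \tag{B.1}$$

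Define the wave amplitudes $U,V$ by

$$J^{1/2}\Phi=e^{-s\xi}U+e^{s\xi}V,\qquad J^{-1/2}\Psi=e^{-s\xi}U-e^{s\xi}V.$$

The function $g$ is locally Lipschitz on $(0,1]$. On that interval, (4.3) becomes, for $W=(U,V)^\top$,

$$W'=MW,\qquad M=g'\begin{bmatrix}0&e^{2s\xi}\\ e^{-2s\xi}&0\end{bmatrix},\qquad W(1)=\begin{bmatrix}1\\0\end{bmatrix}.$$

*Step 1: averaging.* We prove that, uniformly for $s\in\mathcal R_k$ and $\xi\in[0,1]$,

$$W=\begin{bmatrix}\cosh b\\ \sinh b\end{bmatrix}+O(\eta e^b),\qquad\eta=a_k\log^2\lambda_k+|s-i\lambda_k|\frac{\log^2\kappa_k}{\kappa_k}. \tag{B.2}$$

Note that $\eta\to0$ uniformly on $\mathcal R_k$, because $a_k\le\lambda_k^{-\theta}$. The argument uses a near-identity transformation of Harris–Lutz type; see [5].

Let $\xi_0=\lambda_k^{-2}$. Since $\ell_m\le\kappa_m^{-1/2}$, only indices with $\kappa_m\le\lambda_k^4$ contribute to $g$ on $[\xi_0,1]$. There are $O(\log\lambda_k)$ of them, and each satisfies $2\kappa_m\ell_m\le4\log\lambda_k$. Hence

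$$\int_{\xi_0}^1|M|\le C\log^2\lambda_k. \tag{B.3}$$

The nonzero entries of $M$ are

$$g'e^{\pm2s\xi}=-\sum_m\kappa_m\mathbf 1_{[0,\ell_m]}\big(e^{\pm2(s-i\lambda_m)\xi}+e^{\pm2(s+i\lambda_m)\xi}\big).$$

The term containing $s-i\lambda_k$ differs from $b'=-\kappa_k\mathbf 1_{[0,\ell_k]}$ by a function of $L^1$ norm at most $C\kappa_k\ell_k^2|s-i\lambda_k|\le C\eta$.

In all other terms $|s\pm i\lambda_m|\ge\frac12\max(\lambda_m,\lambda_k)$. The primitive of their sum that vanishes at $1$ is therefore bounded by

$$C\sum_m\frac{\kappa_m}{\max(\lambda_m,\lambda_k)}\le Ca_k.$$

With $S=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, we thus have on $[\xi_0,1]$

$$M=b'S+E+F',\qquad\|E\|_{L^1}\le C\eta,\qquad\|F\|_{L^\infty}\le Ca_k,\qquad F(1)=0.$$

The vector $\widetilde W=(I-F)W$ satisfies

$$\widetilde W'=(b'S+\widetilde E)\widetilde W,\qquad\widetilde E=(b'SF+E-FM)(I-F)^{-1},$$

and $\|\widetilde E\|_{L^1(\xi_0,1)}\le C\eta$ by (B.3). Variation of constants gives

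$$\widetilde W(\xi)=e^{b(\xi)S}\begin{bmatrix}1\\0\end{bmatrix}-\int_\xi^1e^{(b(\xi)-b(\xi'))S}\,\widetilde E(\xi')\widetilde W(\xi')\,d\xi'.$$

The exponential under the integral has norm $e^{b(\xi)-b(\xi')}$. Gronwall's lemma applied to $e^{-b}|\widetilde W|$ shows that this quantity is bounded. The integral is then $O(\eta e^b)$, which proves (B.2) on $[\xi_0,1]$.

On $[0,\xi_0]$ we use (4.3) directly. It shows that the vector $(\Phi,\Psi)$ changes by a relative amount $O(|s|\xi_0)=O(a_k)$. On the same interval $J$, $e^{\pm s\xi}$ and $e^{b(\xi)-b(\xi_0)}$ are all $1+O(a_k)$. So (B.2) holds there too.

*Step 2: first consequences.* Since $b=0$ outside $[0,\ell_k]$, relations (B.1) and (B.2) give (4.5), uniformly on $\mathcal R_k$. They also give, uniformly on $\mathcal R_k$,

$$\Phi(0,s)=\sqrt{\kappa_k}\,(1+o(1)),\qquad4\int_0^1UV=\frac{\cosh2b(0)-1}{\kappa_k}+O(\eta)=\frac12+o(1). \tag{B.4}$$

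*Step 3: location of the resonance.* The error in (B.2) is too large to evaluate $\Psi(0,s)$ directly. We use instead two exact identities for the function $\mathcal Z(s)=\Psi(0,s)/\Phi(0,s)$, which is holomorphic near $\mathcal R_k$.

First, differentiating (4.3) in $s$ gives

$$(\Phi\,\partial_s\Psi-\Psi\,\partial_s\Phi)'=J^{-1}\Psi^2-J\Phi^2=-4UV.$$

The expression in parentheses vanishes at $\xi=1$. By (B.4),

$$\frac{d\mathcal Z}{ds}=\frac{4\int_0^1UV}{\Phi(0,s)^2}=\frac{1+o(1)}{2\kappa_k}\qquad\text{uniformly on }\mathcal R_k. \tag{B.5}$$

Second, for purely imaginary $s$, equation (4.3) shows that $\operatorname{Re}(\Psi\overline\Phi)$ is constant and equal to $1$. Thus

$$\operatorname{Re}\mathcal Z(i\lambda)=|\Phi(0,i\lambda)|^{-2}=\frac{1+o(1)}{\kappa_k}\qquad\text{for }|\lambda-\lambda_k|\le d_k. \tag{B.6}$$

At $s=i\lambda_k$, relation (B.2) and the bound $a_k\le\lambda_k^{-\theta}$ give

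$$\mathcal Z(i\lambda_k)=O\big(\kappa_k^{-1}+a_k\log^2\lambda_k\big)=o(d_k/\kappa_k).$$

By (B.5), the function $\lambda\mapsto\operatorname{Im}\mathcal Z(i\lambda)$ has derivative $(1+o(1))/(2\kappa_k)$. It therefore vanishes at some $\mu_k$ with $|\mu_k-\lambda_k|\le d_k/2\le\lambda_k/8$. For the finitely many remaining $k$, set $\mu_k=\lambda_k$.

Now (B.6) gives $\kappa_k\mathcal Z(i\mu_k)\to1$. For fixed $w\in1+i\mathbb R$ and large $k$, the segment from $i\mu_k$ to $i\mu_k+w$ lies in $\mathcal R_k$. Integrating (B.5) along it yields

$$\kappa_k\mathcal Z(i\mu_k+w)\to1+w/2.$$

Together with the first relation in (B.4), this proves (4.4). ∎
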